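# On Disjunctive Extensions of Simple Temporal Problems with Absolute Time: Pseudo-Polynomial or Strongly NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2018 Comin and Rizzi compared several ways of adding time windows and disjunctive delays to the Simple Temporal Problem (STP). Some combinations admit polynomial or pseudo-polynomial time algorithms, and others are strongly NP-complete.

This work determines that frontier for every extension of the STP, over rational time, by constraints of bounded arity that are Boolean combinations of bounds on time-points and on their differences. Strict bounds and disequations are allowed. Every such extension is solvable in pseudo-polynomial time or is strongly NP-complete. A closure condition separates the two cases, and a single local consistency algorithm solves the whole tractable side. When the added constraints are positive combinations of time windows and disequations, the algorithm is polynomial even for weights in binary. We also show that the closure condition has continuum many maximal classes, of which exactly three contain all unions of closed time windows.

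## 1 Introduction

Planning and scheduling systems reason about two kinds of time: delays between events, and absolute dates such as deadlines and opening hours. Conjunctions of non-strict bounds of either kind form the Simple Temporal Problem (STP), which shortest paths solve [10]. With unrestricted disjunctions one obtains the NP-complete Disjunctive Temporal Problem (DTP) [21]. It is natural to ask which disjunctions can be afforded.

Kumar [16] gave a polynomial time algorithm for Restricted DTPs (RDTPs), which add two types of constraints to the STP:

- ($\mathtt t_2$) $x\in I_1\cup\dots\cup I_j$;
- ($\mathtt t_3$) $(x\in I)\vee(y\in I')$.

Here the windows are closed intervals. Comin and Rizzi [9] improved the running time. They also combined these types with multi-head hyperarcs $x\ge\min_i(y_i+c_i)$, or with their multi-tail duals. The combination is pseudo-polynomial with $\mathtt t_2$ and strongly NP-complete with $\mathtt t_3$. They closed by asking about wider subclasses of the DTP.

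Bodirsky and Mamino studied the semilinear classes that contain these examples, namely those closed under minimum or maximum [6] and under median [7]. Another tractable family allows disjunctions of disequations [13, 15]. Full classifications are known for relations definable from the order of $\mathbb Q$ [4] or of $\mathbb Z$ [8, 19], and for semilinear languages containing addition [3, 14]. None of these covers $\mathtt t_2$ and $\mathtt t_3$ on top of the STP. Nor can one treat the origin of time as an ordinary argument of the relations, because $\mathtt t_2$ then becomes NP-hard [10].

Absolute time also interacts with strictness. Closed $\mathtt t_2$-constraints and $x\neq y$ express 3-coloring. Yet we shall see that RDTPs with half-open windows remain polynomial when disequations are added.

*Contributions.* Let $\Gamma$ be any set of relations of bounded arity, each a Boolean combination of bounds on time-points and on their differences. Let $\mathrm{DTP}(\Gamma)$ be the STP extended by $\Gamma$. We call $\Gamma$ *tame* if, informally, the relations it can express satisfy one of two conditions (Definition 3):

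- they are closed under median up to arbitrarily small errors; or
- they are closed under minimum (or maximum) up to such errors, and the patterns in which their lower (or upper) bounds are attained obey a Boolean closure law.

If $\Gamma$ is tame, then $\mathrm{DTP}(\Gamma)$ is solvable in pseudo-polynomial time. Otherwise it is NP-complete already with a fixed finite set of relations and weights.

The main step shows that any *finite* locally consistent family of partial schedules can be transformed into one that confines each time-point to an integer or to an open unit interval. Only the order of the fractional parts then matters. Table 1 summarizes the results.

| Language $\Gamma$ (bounded arity in the first three rows) | Result | Cf. |
|---|---|---|
| tame | pseudo-polynomial | Sect. 4 |
| not tame | strongly NP-complete | Sect. 5 |
| tame, made of windows and disequations | polynomial, weights in binary | Sect. 6 |
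| maximal tame | continuum many; three contain $\mathtt t_2$ | Sect. 7 |

**Table 1.** Overview of the results.

Several tools have earlier sources. Solving an infinite-domain problem on a finite sample comes from [5]. Mottet [17] proved the soundness of local consistency on samples for order-definable languages with suitable polymorphisms. Section 3 gives a direct proof of the version needed here. Zero/non-zero patterns are used for such languages in [4, 18]. The product network of Section 4 is a variant of the indicator problem [12], and its use is in the spirit of absorption [2].

## 2 Background

### 2.1 Temporal Languages and Networks

Time-points range over $\mathbb Q$. An *atom* has the form $x\bowtie c$ (*unary*) or $x-y\bowtie c$ (*binary*), where ${\bowtie}\in\{<,\le,\ge,>\}$ and $c\in\mathbb Q$. A *simple constraint* is a non-strict atom. A *zone* is a set defined by a conjunction of atoms. A *temporal relation* is a set defined by a Boolean combination of atoms, that is, a finite union of zones.

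**Definition 1.** A *language* $\Gamma$ is a set of temporal relations. A *$\Gamma$-network* consists of finitely many time-points and constraints. Each constraint is simple or applies a relation of $\Gamma$ to some time-points, and it is written as a Boolean combination of atoms. A schedule is *feasible* if it satisfies all constraints. $\mathrm{DTP}(\Gamma)$ asks whether a given $\Gamma$-network is *consistent*, that is, has a feasible schedule.

We write $n$ for the number of time-points and $d\ge2$ for a bound on the arities. The parameter $W\ge 1$ bounds the absolute values of the constants after their denominators have been cleared. *Pseudo-polynomial* means polynomial in $W$ and the input length. For a constraint $C$, we also write $C$ for its set of time-points, and $R_C\subseteq\mathbb Q^C$ for its set of satisfying assignments.

The next fact is standard, and is proved in Appendix A. It shows that $\mathrm{DTP}(\Gamma)$ lies in NP.

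**Lemma 1.** *A consistent network with integer constants has a feasible schedule whose values are multiples of $1/(n+1)$ of absolute value at most $n(W+1)$.*

**Definition 2.** A relation is *definable* in $\Gamma$ if it is a projection of the set of feasible schedules of a $\Gamma$-network.

Definable relations are temporal, by Fourier–Motzkin elimination. They may be used as constraints in further definitions and in reductions, with their arguments shifted by constants.

### 2.2 Tame Languages

The binary operations $\min$ and $\max$ and the ternary median $\operatorname{med}$ act on tuples coordinatewise. We write $\overline R$ for the topological closure of $R\subseteq\mathbb Q^\ell$, and $\operatorname{supp}(t)=\{i:t_i\ne0\}$. The *majority* of three sets consists of the elements that lie in at least two of them.

**Definition 3.** For $\mu\in\{\min,\max,\operatorname{med}\}$, a language $\Gamma$ is *approximately $\mu$-closed* if $\mu$ maps tuples of $R$ into $\overline R$, for every definable $R$.

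It is *right-regular* if one of the operations intersection, union and majority preserves the family $\{\operatorname{supp}(t):t\in R\}$ for all definable $R\subseteq\mathbb Q_{\ge0}^\ell$. The same operation must work for all $R$. *Left-regular* is defined likewise with $\mathbb Q_{\le0}^\ell$.

A language is *tame* if at least one of the following holds:

1. it is approximately med-closed;
2. it is approximately min-closed and right-regular;
3. it is approximately max-closed and left-regular.

The three set operations are those of Schaefer's Horn, dual Horn and bijunctive classes [20]. By continuity, approximate $\mu$-closure says that every $\overline R$ is closed under $\mu$. Changing the time unit preserves each condition. Reversing time, $t\mapsto -t$, preserves the first and exchanges the other two.

The following is the usual Baker–Pixley argument [1].

**Lemma 2.** *Let $R\neq\emptyset$ be definable in $\Gamma$.*

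1. *If $\Gamma$ is approximately min-closed, then finitely many bounds $t_i<c$ are jointly satisfiable in $R$ whenever each one is.*
2. *If $\Gamma$ is approximately med-closed, then finitely many bounds $t_i<c$ and $t_i>c$ are jointly satisfiable in $R$ whenever any one or two of them are.*

*The analogue of item 2 holds for conditions $i\in S$ and $i\notin S$ on the members $S$ of a non-empty family of sets closed under majority.*

*Proof.* For item 1, take the minimum of the individual witnesses. It lies in $\overline R$ and satisfies all the bounds, hence so does a nearby tuple of $R$.

For item 2, use induction on the number of bounds. Given at least three, take tuples that satisfy all but possibly the first, the second and the third, respectively. Their median satisfies all the bounds, and so does a nearby tuple of $R$. The same induction works for sets. ∎

### 2.3 Strategies

**Definition 4** (cf. [11]). A *$k$-strategy* for a network is a non-empty set $F$ of partial schedules, each on at most $k$ time-points, such that:

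- each member satisfies all constraints contained in its domain;
- $F$ is closed under restriction;
- each member on fewer than $k$ time-points extends, within $F$, to any further time-point.

We write $F_x$ for the set of values that members of $F$ give to $x$.

A union of $k$-strategies is a $k$-strategy. If $p\in F$ has at most two time-points, let $F^p$ consist of the partial schedules $f$ on at most $k-2$ time-points such that $f\cup p\in F$. Then $F^p\subseteq F$ is a $(k-2)$-strategy, and $F^p_x=\{p(x)\}$ for every $x$ in the domain of $p$.

Finiteness of strategies will be essential, since it lets us take least values.

## 3 Local Consistency for Qualitative Tame Languages

A relation is *qualitative* if membership depends only on the relative order of the coordinates. This section treats languages of such relations. The general case is reduced to it in Section 4.

**Lemma 3.** *Let $\Delta$ be a tame language of qualitative relations. Possibly after reversing time, $\Delta$ is approximately min-closed and right-regular by intersection or by union.*

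*Proof.* Let $R$ be definable. Replace each unary simple constraint $x\bowtie c$ in its definition by $x-z\bowtie c$, for a new time-point $z$. This defines
$$\widehat R=\{(t+z\mathbf 1,z):t\in R,\ z\in\mathbb Q\}.$$
The slice at $z=0$ of the closure of $\widehat R$ is $\overline R$.

Suppose $\Delta$ is approximately med-closed. Translate one argument of the median far down or far up. This shows that the closure of $\widehat R$, and hence $\overline R$, is closed under both min and max. Now let $a,b\in R\subseteq\mathbb Q^\ell_{\ge0}$, and add the constraints $t_i=0$ outside $\operatorname{supp}(a)\cup\operatorname{supp}(b)$. A tuple of the resulting relation close to $\max(a,b)$ has exactly this union as its support.

Otherwise we may assume that $\Delta$ is approximately min-closed and right-regular. Suppose the operation is majority, and let $a,b\in R\subseteq\mathbb Q^\ell_{\ge0}$. Apply majority to the supports of $(a,0)$, $(b,0)$ and $(a+\mathbf 1,1)$ in $\widehat R\cap\{z\ge0\}$. We obtain a tuple of $R$ with support $\operatorname{supp}(a)\cup\operatorname{supp}(b)$. ∎

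**Proposition 1.** *Let $\Delta$ be a tame language of qualitative relations of arity at most $d$. If a network with constraints only from $\Delta$ has a finite $(d+2)$-strategy $F$, then it is consistent.*

*Proof.* Assume the conclusion of Lemma 3. For each $p\in F$ on at most two time-points, form the schedule $x\mapsto\min F^p_x$. Let $T$ be the finite set of these schedules. Since each $F^p$ is a $d$-strategy, two properties hold.

- **(T1)** For every $t\in T$, constraint $C$ and $x\in C$, some $r\in F$ with domain $C$ has $r\ge t|_C$ and $r_x=t_x$.
- **(T2)** Every member of $F$ on at most two time-points is a restriction of some $t\in T$.

First suppose that supports are closed under intersection. For $a,b\in R_C$ and $m=\min(a,b)$, apply this to $\{r-m:r\in R_C,\ r\ge m\}$. It follows that $m\in R_C$. By (T1), every $t\in T$ is then feasible.

So assume that supports are closed under union. Call a relation *order-definable* if it can be defined using only $\Delta$ and constraints $x\le y$. Such relations are qualitative. There are two cases, which correspond to the ll-closed and mi-closed languages of [4].

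*Case 1: in every order-definable $S$, and for all $i,j$, the set $\{w\in S:w_i\ne w_j\}$ is empty or dense in $S$.*

Let $R'_C$ be $R_C$ together with all equalities $x=y$, for $x,y\in C$, that hold throughout $T$. Put
$$H=\{t:\text{for all }C\text{ and }x\in C,\text{ some }r\in R'_C\text{ has }r\ge t|_C\text{ and }r_x=t_x\}.$$
The relation $H$ is order-definable, and $T\subseteq H$ by (T1) and (T2). A finite intersection of dense open subsets of $H$ is non-empty. Hence some $t\in H$ separates every pair of time-points that some member of $T$ separates.

For each $C$, the tuple $t|_C$ is a minimum of tuples of $R'_C$, so it lies in $\overline{R'_C}$. Its ties are exactly the equalities imposed in $R'_C$. A nearby tuple of $R'_C$ therefore has the same order type, and so $t|_C\in R_C$.

*Case 2: some order-definable $S$ contains tuples $\rho,\rho'$ such that $\rho'_1<\rho'_2$, while $w_1=w_2$ for all $w\in S$ near $\rho$.*

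Up to renaming coordinates, this is the negation of Case 1. Every tuple with the order type of $\rho$ has the same property as $\rho$, because increasing bijections of $\mathbb Q$ are continuous and preserve $S$.

Write $T=\{t^1,\dots,t^q\}$, and set
$$s_x=\min F_x,\qquad \delta_x=\sum_{i:\ t^i_x>s_x}2^{-i},\qquad m=s+\varepsilon\delta .$$
We claim that $m$ is feasible for small $\varepsilon>0$. Fix a constraint $C$, and restrict all tuples to it. For $x\in C$, let
$$A_x=\{y\in C:\text{every }t\in T\text{ with }t_x=s_x\text{ has }t_y=s_y\}.$$
If $y\in A_x$, then $\delta_y\le\delta_x$. If $\delta_u=\delta_v$, then $A_x$ contains both or neither of $u,v$.

By (T1) and (T2), the set $A_x$ is unchanged if its definition ranges over the members of $F$ with domain $C$ in place of $T$. Apply closure under union to $\{r-s:r\in R_C,\ r\ge s\}$. We obtain $r^x\in R_C$ with $r^x\ge s$ and with equality exactly on $A_x$.

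The translate $b^x=r^x+\varepsilon\delta_x\mathbf 1$ also lies in $R_C$. For small $\varepsilon$ we have $b^x\ge m$, with equality at $y$ exactly when $y\in A_x$ and $\delta_y=\delta_x$. In particular, $\min_x b^x=m$.

It remains to reproduce the ties of $m$. Consider an ordered pair $u,v$ with $m_u=m_v$. For small $\varepsilon$ this means $s_u=s_v$ and $\delta_u=\delta_v$. So each $b^x$ satisfies either $b^x_u=b^x_v=m_u$ or $b^x_u>m_u$. Choose $\gamma>0$ smaller than all the positive differences $b^x_u-m_u$.

For each such pair, add to $R_C$ a fresh tuple $w\in S$ with $w_1\le u$ and $w_2\ge v$. Extend each $b^x$ to $w$ as follows.

- If $b^x_u=m_u$, use a fixed tuple $\tilde\rho$ with the order type of $\rho$, with $\tilde\rho_1=\tilde\rho_2=m_u$ and all entries below $m_u+\gamma$.
- Otherwise, use a tuple with the order type of $\rho'$, with $w_1=b^x_u$, $w_2\ge b^x_v$ and all entries above $m_u+\gamma$.

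The first alternative occurs for $x=u$. So the minimum of the extended tuples is $m$ on $C$, and is the corresponding $\tilde\rho$ on each added tuple.

The extended relation has tuples arbitrarily close to this minimum. They satisfy $w_1=w_2$, and hence $u\ge v$, for every pair considered. Thus $R_C$ has tuples arbitrarily close to $m$ that have all the ties of $m$. Such tuples have the order type of $m$, so $m\in R_C$. ∎

## 4 Pseudo-Polynomial Time Algorithm for Tame Languages

The algorithm, called `TameDTP()`, first clears denominators. It then lists all partial schedules on at most $d+6$ time-points that take values in the grid of Lemma 1 and violate no constraint. It repeatedly deletes any partial schedule that lacks a restriction or an extension required by Definition 4. It accepts if anything remains.

What remains is a finite $(d+6)$-strategy, and we must show that its existence implies consistency. A *cell* is a singleton $\{z\}$ or an interval $(z,z+1)$, with $z\in\mathbb Z$. A strategy $F$ is *localized* if each $F_x$ lies in a single cell. The next lemma lets us move the values of a strategy while keeping it finite.

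**Lemma 4.** *Let $F$ be a finite $k$-strategy for a $\Gamma$-network $\mathcal N$, where $k\ge d+2$. There is a $\Gamma$-network $\mathcal J$, in which certain time-points are designated as copies of each time-point $x$ of $\mathcal N$, with the following properties.*

1. *For each $p\in F$ on at most two time-points, $\mathcal J$ has a feasible schedule $\pi_p$ that gives every copy of $x$ a value in $F_x$. This value is $p(x)$ whenever $p(x)$ is defined.*
2. *For each feasible schedule $h$ of $\mathcal J$, there is a finite $(k-2)$-strategy $F'$ for $\mathcal N$ such that $F'_x$ is the set of values of $h$ on the copies of $x$. Moreover, $F'$ is contained in a finite $k$-strategy for $\mathcal N$.*

*Proof.* Let $p_1,\dots,p_q$ be the members of $F$ on at most two time-points. The time-points of $\mathcal J$ are the tuples $(x;a_1,\dots,a_q)$ with all $a_i\in F_x$. For every constraint $C$ and all $r^1,\dots,r^q\in F$ with domain $C$, impose $R_C$ on the time-points
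$$(x;r^1_x,\dots,r^q_x),\qquad x\in C.$$
The copies of $x$ are the time-points $(x;a_1,\dots,a_q)$ with $a_i\in F^{p_i}_x$ for all $i$. The schedule $\pi_{p_i}(x;a_1,\dots,a_q)=a_i$ proves item 1.

Now let $h$ be feasible, and let $G^1,\dots,G^q\subseteq F$ be $j$-strategies. Define $h(G^1,\dots,G^q)$ as the set of partial schedules
$$x\mapsto h(x;f^1(x),\dots,f^q(x)),$$
where the $f^i\in G^i$ have a common domain. These satisfy the constraints of $\mathcal N$ because $h$ is feasible. Restrictions and extensions are obtained by restricting or extending each $f^i$. So this set is a finite $j$-strategy.

For item 2, take $F'=h(F^{p_1},\dots,F^{p_q})\subseteq h(F,\dots,F)$. ∎

**Lemma 5.** *Let $\Gamma$ be approximately med-closed. If a $\Gamma$-network with integer constants has a finite $(d+6)$-strategy, then it has a finite localized $(d+2)$-strategy.*

*Proof.* Choose an integer $B$ that bounds the absolute values in the given strategy, and add the constraints $-B\le x\le B$. A *literal* is a bound $x<c$ or $x>c$, with $c\in\mathbb Z$ and $|c|\le B+1$. Two literals, possibly equal, are *compatible* if some member of some finite $(d+6)$-strategy satisfies both.

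There are finitely many literals. Taking a finite union, we get one finite $(d+6)$-strategy $F$ that witnesses every compatible pair. Let $\Lambda$ be a maximal set of literals in which all pairs, including equal ones, are compatible.

Apply Lemma 4 to $F$. Require every copy of each $x$ to satisfy every literal of $\Lambda$ on $x$. Any two of these requirements are met by some $\pi_p$. By Lemma 2, a feasible schedule $h$ of $\mathcal J$ meets them all. So every value in the resulting strategy $F'$ satisfies the literals of $\Lambda$ on its time-point.

Conversely, suppose that a value in $F'_x$ satisfies a literal $\lambda$. Within $F'$, this value extends to the time-point of any literal of $\Lambda$. Since $F'$ lies in a finite $(d+6)$-strategy, $\lambda$ is compatible with itself and with all of $\Lambda$. By maximality, $\lambda\in\Lambda$.

Hence all values in $F'_x$ satisfy the same literals, and they lie in one cell. Keep the members of $F'$ on at most $d+2$ time-points. ∎

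**Lemma 6.** *Let $\Gamma$ be approximately min-closed and right-regular. Suppose a $\Gamma$-network has a finite $(d+6)$-strategy. Then, after a change of time unit, it has integer constants and a finite localized $(d+2)$-strategy.*

*Proof.* Let $F$ be the strategy and let $s_x=\min F_x$. Change the unit so that the constants and all $s_x$ are integers. Add the constraints $x\ge s_x$, and apply Lemma 4.

Require every copy of each $x$ to be smaller than $s_x+\frac12$. Each requirement is met by $\pi_p$ with $p=\{x\mapsto s_x\}$. By Lemma 2, they can be met together. This gives a finite $(d+4)$-strategy $G$ with $G_x\subseteq[s_x,s_x+\frac12]$.

Add the constraints $x\le s_x+\frac12$, and apply Lemma 4 again, now to $G$. Project the feasible schedules of the new $\mathcal J$ onto the copies, and subtract $s_x$ from each copy of $x$. The result is a definable relation $D$ with entries in $[0,\frac12]$.

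It suffices to find a tuple of $D$ whose support contains, for each $x$, either all copies of $x$ or none. Indeed, Lemma 4 then gives a $(d+2)$-strategy whose values for $x$ lie in $(s_x,s_x+1)$ or in $\{s_x\}$. We distinguish the three set operations, and view each $\pi_p$ as a tuple of $D$.

*Union.* Take the union of the supports of all $\pi_p$. It contains all copies of $x$ if $G_x\ne\{s_x\}$, and none otherwise.

*Intersection.* Take their intersection. It contains no copy of $x$ if $s_x\in G_x$, and all copies otherwise.

*Majority.* Call a value of $x$ *low* if it equals $s_x$, and *high* otherwise. We label the time-points low or high, one at a time, so that any one or two labels are realized by a member of $G$.

When a new time-point is considered, each earlier label allows a non-empty set of labels for it. Any two of these sets intersect, because a member of $G$ realizing two earlier labels extends to the new time-point. Pairwise intersecting subsets of a two-element set have a common element, so the labeling can be continued.

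Now require the support to contain the copies of the high time-points and to omit the other copies. Any two requirements are met by some $\pi_p$. Lemma 2 supplies a support that meets them all. ∎

**Theorem 1.** *Let $\Gamma$ be tame, with arities at most $d$. Every $\Gamma$-network that has a finite $(d+6)$-strategy is consistent.*

*Proof.* We may change the unit and reverse time. By Lemmas 5 and 6, the network then has integer constants and a finite localized $(d+2)$-strategy.

Fix each time-point whose cell is a singleton. Shift each remaining time-point by an integer, so that its cell becomes $(0,1)$. On these cells, every atom is either constant or a comparison between two remaining time-points. So each constraint $C$ agrees there with a qualitative relation $S_C$. Let $\Delta$ be the set of these relations.

The strategy induces a finite $(d+2)$-strategy for the network of constraints $S_C$. Any feasible schedule of that network can be mapped into $(0,1)$ by an increasing function, and it then gives a feasible schedule of the original network. By Proposition 1, it remains to check that $\Delta$ is tame.

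Each condition of Definition 3 starts from two or three tuples of a definable relation, and asks for further tuples. Let $D$ be definable in $\Delta$, and fix such tuples. Bound all time-points in the definition of $D$ by $[-K,K]$. For large $K$, the resulting relation $D'\subseteq D$ still contains the chosen tuples.

The map $x\mapsto\frac12+x/(4K)$ sends $[-K,K]$ into $(0,1)$. It preserves qualitative relations and turns simple constraints into simple constraints. Inside $(0,1)$, each $S_C$ agrees with a relation definable in $\Gamma$. So the image of $D'$ is definable in $\Gamma$, and after a shift so is $D'/(4K)$.

The conditions are invariant under positive scaling. Hence the required tuples exist in $D'\subseteq D$, and $\Delta$ satisfies the same condition as $\Gamma$. ∎

**Theorem 2.** *Let $\Gamma$ be tame, with arities at most $d$. Then `TameDTP()` decides $\mathrm{DTP}(\Gamma)$. Its running time is $((n+1)W)^{O(d)}$ times a polynomial in the input length.*

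*Proof.* If the network is consistent, the restrictions of the schedule from Lemma 1 are never deleted. If the algorithm accepts, Theorem 1 applies. The grid has $O(n^2W)$ values, so there are $((n+1)W)^{O(d)}$ partial schedules. Each is deleted at most once. ∎

## 5 NP-completeness of Languages That Are Not Tame

There are two sources of hardness. The first survives small perturbations of the constraints. The second depends on whether a bound is attained exactly. Both reductions are from 3-SAT, and both read a positive value as *true*.

**Lemma 7.** *Suppose $\Gamma$ is not approximately min-closed. Then there are $\eta>0$ and a definable $P\subseteq\mathbb Q^2$ such that:*

- *no pair of $P$ has both coordinates negative;*
- *$P$ contains every pair in $(-\eta,\infty)^2$ that has a positive coordinate.*

*Proof.* Take a definable $R$ and $a,b\in R$ with $m=\min(a,b)\notin\overline R$. Let $U$ consist of the pairs $(x,y)\ge0$ for which some $t\in R$ with $t\ge m$ satisfies
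$$t_i\le m_i+x\ \text{ if }a_i=m_i,\qquad t_i\le m_i+y\ \text{ otherwise}.$$
Then $U$ is definable and upward closed. It contains $(0,M)$ and $(M,0)$ for large $M$, and $(0,0)\notin\overline U$.

A non-empty zone is closed under min. If it is bounded below, its coordinatewise infimum therefore lies in its closure. Consequently $\overline U$ is a finite union of quadrants $p+\mathbb Q^2_{\ge0}$, and $U$ contains their interiors.

There are at least two minimal corners $p$, since a unique one would be the origin. Take consecutive minimal corners $(\alpha,\beta')$ and $(\alpha',\beta)$, with $\alpha<\alpha'$ and $\beta<\beta'$. Set $P=U-(\alpha',\beta')$ and $\eta=\min(\alpha'-\alpha,\beta'-\beta)$. ∎

**Proposition 2.** *If $\Gamma$ is not approximately closed under any of min, max and med, then 3-SAT reduces to $\mathrm{DTP}(\Gamma)$ by fixed gadgets.*

*Proof.* Take $P$ from Lemma 7. Reversing time gives a definable $N$ that has no pair with both coordinates positive, and contains every pair in $(-\infty,\eta)^2$ with a negative coordinate. We may use the same $\eta$ for both.

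Take a definable $R$ and three tuples of $R$ whose median $m$ is outside $\overline R$. Start from a small open box around $m$ that misses $R$. Push its facets outwards in turn, each as far as possible without meeting $R$. Each facet ends at a rational position or at infinity.

Write the finite facets as $e_j(t)>0$ for $j=1,\dots,\ell$, where $e_j(t)$ has the form $t_i-c$ or $c-t_i$. No tuple of $R$ satisfies them all. Each holds at $m$, and hence at two of the three chosen tuples. So any two hold at a common tuple of $R$, and $\ell\ge3$.

By maximality of the box, for each $j$ there is $t^j\in R$ with $e_j(t^j)>-\eta/2$ and $e_{j'}(t^j)>0$ for all $j'\ne j$. Choose $\gamma\in(0,\eta/3)$ smaller than all these positive values. Let $P'(x,y)$ mean $P(x-\gamma,y-\gamma)$. It implies $x>0$ or $y>0$.

Define $O(x_1,\dots,x_\ell)$ by requiring a tuple $t\in R$ and, for each $j$, the following constraints:

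- $P'(x_j,\,t_i-c)$, if $e_j(t)=t_i-c$;
- $P'(x_j,w_j)$ and $N(w_j,\,t_i-c+\gamma)$ with a fresh $w_j$, if $e_j(t)=c-t_i$.

In both cases $x_j\le0$ forces $e_j(t)>0$. So every tuple of $O$ has a positive entry. Conversely, $O$ contains every $x\in\{-2\gamma,2\gamma\}^\ell$ with some $x_j>0$. To see this, take $t=t^j$, $w_j=-2\gamma$, and $w_{j'}=2\gamma$ for $j'\ne j$.

Given a 3-CNF formula, create one time-point per literal. Impose $N$ on complementary literals, and impose $O$ on each clause, repeating a literal as needed. A satisfying assignment gives a feasible schedule with values $\pm2\gamma$ on the literals. In any feasible schedule, the positive literals include no complementary pair and meet every clause. ∎

**Proposition 3.** *If $\Gamma$ is approximately min-closed but not right-regular, then 3-SAT reduces to $\mathrm{DTP}(\Gamma)$ by fixed gadgets.*

*Proof.* Each of the three set operations fails on some definable non-negative relation. We use the three failures in turn.

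*Union.* Suppose $a,b\in R$, and $S=\operatorname{supp}(a)\cup\operatorname{supp}(b)$ is not a support in $R$. Impose $t_i=0$ outside $S$. Let $J\subseteq S$ be minimal such that no remaining tuple is positive on all of $J$. Then $|J|\ge2$.

Pick distinct $i,j\in J$. By minimality, there are tuples positive on $J\setminus\{i\}$ and on $J\setminus\{j\}$. On $J\setminus\{i,j\}$, impose a positive lower bound that both tuples satisfy. Define $L(x,y)$ by requiring such a tuple $t$ with $0\le x\le t_i$ and $0\le y\le t_j$. Then $L$ has no pair with both coordinates positive, and it contains $(\eta,0)$ and $(0,\eta)$ for some $\eta>0$.

*Claim.* Let $U\subseteq\mathbb Q_{\ge0}^\ell$ be definable and upward closed, with $\ell\ge2$. If $U$ omits the origin and meets every coordinate axis, then $U=\mathbb Q^\ell_{\ge0}\setminus\{0\}$.

Indeed, the origin is a minimum of two points on different axes, so it lies in $\overline U$. Hence $U$ contains every strictly positive tuple. Suppose that, say, $(\varepsilon,0,\dots,0)\notin U$ for some $\varepsilon>0$. Consider the relation on $(y,y')$ defined by
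$$\exists x,x':\quad L(x,x')\wedge U(y,x,\dots,x)\wedge U(y',x',\dots,x').$$
It contains $(M,\varepsilon/2)$ and $(\varepsilon/2,M)$ for large $M$. But it implies $y>\varepsilon$ or $y'>\varepsilon$. This contradicts approximate min-closure and proves the claim.

*Intersection.* Suppose $a,b\in R$, and $S=\operatorname{supp}(a)\cap\operatorname{supp}(b)$ is not a support in $R$. On $S$, impose a positive lower bound that $a$ and $b$ satisfy. Introduce $x,y\ge0$, with $t_i\le x$ whenever $a_i=0$, and $t_i\le y$ whenever $b_i=0$. The claim applies to the projection on $(x,y)$. Thus $U_2=\mathbb Q^2_{\ge0}\setminus\{0\}$ is definable.

*Majority.* Suppose $a^1,a^2,a^3\in R$, and the majority $S$ of their supports is not a support in $R$. For $i\notin S$, put $w_i=t_i$. For $i\in S$, introduce $w_i$ with $U_2(t_i,w_i)$. Extend each $a^j$ by setting this $w_i$ to $0$ if $a^j_i>0$, and to $1$ otherwise.

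Every $w_i$ vanishes in two of the three extended tuples. Let $j(i)$ index the remaining one. Introduce $x_1,x_2,x_3\ge0$, with $w_i\le x_{j(i)}$ for all $i$. The projection on $(x_1,x_2,x_3)$ meets every axis. It omits the origin, because $w=0$ would force $\operatorname{supp}(t)=S$. By the claim, $U_3=\mathbb Q^3_{\ge0}\setminus\{0\}$ is definable.

Finally, impose $L$ on complementary literals and $U_3$ on clauses. The argument ends as in Proposition 2, with $\eta$ for true and $0$ for false. ∎

We can now state the classification.

**Theorem 3.** *Let $\Gamma$ be a language of bounded arity. If $\Gamma$ is tame, then $\mathrm{DTP}(\Gamma)$ is solvable in pseudo-polynomial time. Otherwise it is strongly NP-complete, already for a finite subset of $\Gamma$ and a fixed finite set of weights.*

*Proof.* The first assertion is Theorem 2. A language that is not tame is not approximately med-closed. If it is approximately min-closed, Proposition 3 applies. If it is approximately max-closed, Proposition 3 applies after reversing time. In the remaining case, Proposition 2 applies. ∎

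The language may be infinite. So the theorem also covers periodic calendars and integrality constraints on bounded horizons, whose restrictions to bounded intervals are temporal relations.

## 6 Polynomial Time Algorithm for Tame Window Languages

Theorem 1 holds for every finite strategy, wherever its values lie. The grid can therefore be replaced by any finite sample that contains a feasible schedule whenever one exists. For constraints in the style of RDTPs, shortest paths provide a small sample.

**Definition 5.** A *window language* is a language whose constraints are written using only conjunction, disjunction, unary atoms and disequations $x-y\ne c$.

This includes $\mathtt t_2$ and $\mathtt t_3$ with open, closed or half-open intervals. Networks may still contain arbitrary simple constraints.

**Theorem 4.** *Let $\Gamma$ be a window language of bounded arity, with all weights written in binary. Then $\mathrm{DTP}(\Gamma)$ is solvable in polynomial time if $\Gamma$ is tame, and is NP-complete otherwise.*

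*Proof.* Hardness follows from Theorem 3, so let $\Gamma$ be tame. Clear denominators and add the bounds $x\ge-n(W+1)$, which preserve consistency by Lemma 1.

Form the graph with an arc $x\to y$ of weight $c$ for each binary simple constraint $y-x\le c$. Reject if it has a negative cycle. Otherwise let $\operatorname{dist}$ denote shortest path distance. The sample for $x$ consists of the values
$$c-\operatorname{dist}(x,y)+\frac{j}{n+1},\qquad j=0,\dots,n,$$
where $y\bowtie c$ is a unary atom of the network and $y$ is reachable from $x$. The sample has polynomial size and bit length. Run the deletion procedure of `TameDTP()` on it. By Theorem 1, it suffices to show that a consistent network has a feasible schedule in the sample.

Let $t$ be feasible. Let $Z$ be the zone defined by the simple constraints and by those unary atoms of the network that $t$ satisfies. Its closure has a least point $s\le t$. The coordinate $s_x$ is the maximum of $c-\operatorname{dist}(x,y)$ over the lower bounds $y\ge c$ and $y>c$ defining $Z$.

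For small $\varepsilon>0$, the schedule $s+\varepsilon(t-s)$ lies in $Z$. It also satisfies each disequation that $t$ satisfies, because a non-zero affine function of $\varepsilon$ has at most one root. The constraints are positive combinations, so this schedule is feasible.

Let $j_x$ be the rank of $t_x-s_x$ among the distinct positive entries of $t-s$, with $j_x=0$ if $t_x=s_x$. Since $s$ is integral, the schedule $x\mapsto s_x+j_x/(n+1)$ satisfies the same integer atoms as $s+\varepsilon(t-s)$. It is therefore feasible, and it lies in the sample. ∎

## 7 Maximal Tame Languages

We first return to the setting of [9, 16], in which closed $\mathtt t_2$-constraints are available.

**Proposition 4.** *Suppose $\Gamma$ defines $(x\le0)\vee(x\ge1)$, or contains all closed $\mathtt t_2$-constraints. Then $\Gamma$ is tame if and only if one of min, max and med preserves all its relations exactly.*

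*Proof.* Each of these operations preserves the simple constraints. If it preserves $\Gamma$, it therefore preserves all definable relations. Moreover, min intersects the supports of non-negative tuples, and max intersects those of non-positive tuples. This proves sufficiency.

For necessity, we note that every finite subset of $\mathbb Q$ is definable. This is immediate for $\mathtt t_2$. In the other case, take $y\notin(0,1)$ and $y\le x\le y+c$ with $0\le c<1$. This defines $x\notin(c,1)$, and shifts, intersections and simple bounds give every finite set.

Given tuples of $R\in\Gamma$, intersect $R$ with a finite product set containing them. The intersection is definable and topologically closed, so approximate closure becomes exact. ∎

The three classes are incomparable. Of the three operations, only min preserves $x\ge\min(y,z)$, only max preserves $x\le\max(y,z)$, and only med preserves the $\mathtt t_3$-constraint $(x=0)\vee(y=0)$. All three preserve $\mathtt t_2$. This accounts for the frontier observed in [9].

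With other kinds of windows there are many more classes. We certify them by *perturbed operations*. Such an operation is a family $f_\varepsilon:\mathbb Q^j\to\mathbb Q$, indexed by rational $\varepsilon>0$, with these properties:

- $f_\varepsilon(0)=0$ and $f_\varepsilon(a+c\mathbf 1)=f_\varepsilon(a)+c$;
- if $a\le b$, then $f_\varepsilon(a)\le f_\varepsilon(b)$ for all small $\varepsilon$.

It *preserves* $R$ if it maps any $j$ given tuples of $R$ into $R$, for all small $\varepsilon$. Every perturbed operation preserves the simple constraints. So if it preserves $\Gamma$, it preserves every definable relation.

For $\mu\in\{\min,\operatorname{med}\}$ and a non-decreasing $\varphi:\mathbb Q\to\mathbb Q$ with $\varphi(0)=0$, the following is a perturbed operation:
$$\mu^\varphi_\varepsilon(a)=\mu(a)+\sum_i\varepsilon^i\,\varphi\big(a_i-\mu(a)\big).$$
A language that it preserves is approximately $\mu$-closed. If $\mu=\min$ and $\varphi$ is positive on positive arguments, the language is also right-regular, by union.

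**Proposition 5.** *The following languages are tame. (The proof is in Appendix A.)*

1. *Open $\mathtt t_2$- and $\mathtt t_3$-constraints, together with all disjunctions of disequations and at most one simple, open $\mathtt t_2$ or open $\mathtt t_3$ constraint.*
2. *$\mathtt t_2$- and $\mathtt t_3$-constraints with windows $(l,u]$, together with disequations.*
3. *Strict hyperarcs $x>\min_i(y_i+c_i)$, open $\mathtt t_2$-constraints, disequations, and alternative deadlines $(x\le c)\vee(y\le c')$.*

The third example shows that majority is needed in the definition of right-regularity. Its disequations exclude intersection, and its deadlines exclude union. Its hyperarcs exclude approximate closure under max and med.

**Theorem 5.** *There are exactly $2^{\aleph_0}$ maximal tame languages. Moreover, there are $2^{\aleph_0}$ tame languages of arity at most four such that the union of any two is not tame.*

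*Proof.* Let $I_j=(3j,3j+1)$ for integers $j\ge0$. For $j\ge1$, define
$$E_j(x,y):\quad (x=y\in I_0)\ \vee\ (x,y\in I_j),$$
$$K_j(x,y,u,v):\quad (x,y),(u,v)\in I_0^2\cup I_j^2\ \text{ and }\ (x\ne y\ \vee\ u\ne v).$$
For a set $A$ of positive integers, let $\Gamma_A$ contain $E_j$ for $j\in A$, $K_j$ for $j\notin A$, and the relation $M$ given by $\min(x,y,z)<2$.

Let $\varphi$ be continuous with $\varphi(0)=0$, with slope $0$ on $[3j-1,3j+1]$ for each $j\in A$, and with slope $1$ elsewhere. We check that $\min^\varphi$ preserves $\Gamma_A$. It preserves every open min-closed relation. This covers $M$ and $I_0^2\cup I_j^2$.

For $E_j$, the only case that needs attention combines a diagonal tuple in $I_0^2$ with a tuple in $I_j^2$. Both displacements from the minimum then lie in $(3j-1,3j+1)$, where $\varphi$ is constant. So the result is diagonal.

For $K_j$, all displacements lie in $[0,1)\cup(3j-1,3j+1)$, where $\varphi$ is injective. So a disequation that holds in an argument also holds in the result. Thus $\Gamma_A$ is tame.

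If $j\in A\setminus A'$, then $\Gamma_A\cup\Gamma_{A'}$ defines
$$\exists y,v:\quad E_j(x,y)\wedge E_j(u,v)\wedge K_j(x,y,u,v).$$
This relation is $(I_0\cup I_j)^2\setminus I_0^2$, whose closure is not min-closed. The closure of $M$ is neither max-closed nor med-closed. So the union is not tame.

Tameness is a finite disjunction of conditions, each of which holds for a language exactly when it holds for all its finite subsets. Hence the union of a chain of tame languages is tame. By Zorn's lemma, each $\Gamma_A$ lies in a maximal tame language, and these maximal languages are pairwise distinct. The upper bound holds because there are countably many temporal relations. ∎

## 8 Conclusions and Future Works

For bounded-arity extensions of the STP with absolute time, strict bounds and disequations, tameness separates pseudo-polynomial time from strong NP-completeness. One local consistency algorithm covers all the tame languages, although their maximal classes cannot be listed.

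Two questions remain open. The first is whether every finite tame language is polynomial for weights in binary; we have proved this only for window languages. The second is whether tameness of a given finite language is decidable in general, as it is in the setting of Proposition 4.

## References

1. K. A. Baker, A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.
2. L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61(1), 2014.
3. M. Bodirsky, P. Jonsson, T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Log. Methods Comput. Sci.* 8(4), 2012.
4. M. Bodirsky, J. Kára. The complexity of temporal constraint satisfaction problems. *J. ACM* 57(2), 2010.
5. M. Bodirsky, H. D. Macpherson, J. Thapper. Constraint satisfaction tractability from semi-lattice operations on infinite sets. *ACM Trans. Comput. Log.* 14(4), 2013.
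6. M. Bodirsky, M. Mamino. Tropically convex constraint satisfaction. arXiv:1506.04184.
7. M. Bodirsky, M. Mamino. A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068.
8. M. Bodirsky, B. Martin, A. Mottet. Discrete temporal constraint satisfaction problems. *J. ACM* 65(2), 2018.
9. C. Comin, R. Rizzi. On restricted disjunctive temporal problems: faster algorithms and tractability frontier. arXiv preprint, 2018.
10. R. Dechter, I. Meiri, J. Pearl. Temporal constraint networks. *Artif. Intell.* 49, 1991.
11. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1), 1998.
12. P. Jeavons, D. Cohen, M. Gyssens. A test for tractability. *CP*, 1996.
13. P. Jonsson, C. Bäckström. A unifying approach to temporal constraint reasoning. *Artif. Intell.* 102, 1998.
14. P. Jonsson, J. Thapper. Constraint satisfaction and semilinear expansions of addition over the rationals and the reals. arXiv:1506.00479.
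15. M. Koubarakis. Tractable disjunctions of linear constraints: basic results and applications to temporal reasoning. *Theor. Comput. Sci.* 266, 2001.
16. T. K. S. Kumar. On the tractability of restricted disjunctive temporal problems. *ICAPS*, 2005.
17. A. Mottet. Algebraic and algorithmic synergies between promise and infinite-domain CSPs. arXiv:2501.13740.
18. A. Mottet, M. Pinsker. Smooth approximations and CSPs over finitely bounded homogeneous structures. arXiv:2011.03978.
19. L. Pieper. Discrete temporal CSPs et al. arXiv:2610.21967.
20. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
21. K. Stergiou, M. Koubarakis. Backtracking algorithms for disjunctions of temporal constraints. *Artif. Intell.* 120, 2000.

## A Appendix: Omitted Proofs

*Proof of Lemma 1.* Fix a feasible schedule. For each atom of the network, keep the atom or its negation, whichever the schedule satisfies. After adding a node for the origin, this is a satisfiable system of difference constraints on $n+1$ nodes.

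Replace each bound $<c$ by $\le c-1/(n+1)$. A simple cycle containing a strict arc had integer weight at least $1$, and it loses at most $1$. So no negative cycle arises. Shortest paths from an added source give a solution consisting of multiples of $1/(n+1)$ in $[-n(W+1),0]$. Subtract the value of the origin. ∎

*Proof of Proposition 5.* Suppose $\mu^\varphi_\varepsilon(a)-\mu^\varphi_\varepsilon(b)=c$ for arbitrarily small $\varepsilon$. Comparing coefficients gives
$$\mu(a)-\mu(b)=c,\qquad \varphi(a_i-\mu(a))=\varphi(b_i-\mu(b))\ \text{ for all }i.\tag{$*$}$$

*Item 1.* Use $\operatorname{med}^\varphi$ with $\varphi(z)=z$. Open $\mathtt t_2$- and $\mathtt t_3$-constraints are open and med-closed, so they are preserved. By $(*)$, a disequation that holds in one argument holds in the result. If no argument satisfies any disequation of a clause, then all three satisfy its remaining constraint, which is preserved.

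*Item 2.* Use $\operatorname{med}^\varphi$ with $\varphi(z)=\min(z,0)$. The result is the median or lies slightly below it, so it stays in any window $(l,u]$ containing the median. For triples $a,b$, some index $i$ has both $a_i\le\operatorname{med}(a)$ and $b_i\le\operatorname{med}(b)$. Then $(*)$ implies $a_i-b_i=c$. Hence disequations are preserved.

*Item 3.* For $a\in\mathbb Q^3$, let $f_\varepsilon(a)=\min(a)+i\varepsilon$ if only the $i$-th argument attains the minimum. Otherwise let $f_\varepsilon(a)=\min(a)$. If $a\le b$ have the same minimum, then every index attaining it in $b$ also attains it in $a$. It follows that $f$ is a perturbed operation.

Strict hyperarcs and open $\mathtt t_2$-constraints are open and min-closed, so $f$ preserves them. Among three tuples satisfying $(x\le c)\vee(y\le c')$, two satisfy the same disjunct, say $x\le c$. The minimum for $x$ is then below $c$ or is attained twice, and so the result satisfies $x\le c$.

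If $f_\varepsilon(a)-f_\varepsilon(b)=c$ for arbitrarily small $\varepsilon$, then the minima differ by $c$ and the perturbations agree. In that case some index $i$ attains both minima, so $a_i-b_i=c$. Hence disequations are preserved.

Finally, $f_\varepsilon$ tends to the minimum, and it acts as majority on the supports of non-negative tuples. So the language is approximately min-closed and right-regular. ∎
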